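# A Short Proof of Strong Quasiconvexity of the PAC-Bayes-λ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Thiemann, Igel, Wintenberger, and Seldin (2017) that either of two variance conditions makes the PAC-Bayes-λ bound strongly quasiconvex, so that alternating minimization finds its global minimum. We clear the denominator of the bound before differentiating. At a stationary point both conditions then reduce to one inequality, which says that the second derivative is positive. We also prove the PAC-Bayes-λ inequality itself directly, without the PAC-Bayes-kl inequality. The original quasiconvexity proof tacitly assumes $\ln(2\sqrt n/\delta)\le n/4$, and we prove the theorem as printed throughout this range. Outside it, we show that the printed statement still holds when the bound is nonvacuous, that it is false in general, and that changing one endpoint repairs it.

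## 1. Introduction

A PAC-Bayesian bound controls the expected loss of a randomly drawn hypothesis through its average empirical loss and the divergence of its distribution $\rho$ from a prior (McAllester, 1998). In the PAC-Bayes-λ bound of Thiemann et al. (2017), a parameter $\lambda$ balances the two terms. Their Theorem 3 states that the bound is valid for all $\rho$ and $\lambda$ at once. Their Theorem 4, the main result, gives conditions under which the bound minimized over $\rho$ is strongly quasiconvex in $\lambda$ and alternating minimization reaches the global optimum.

The existing proofs spend their effort in two places:

- Quasiconvexity is proved by differentiating a ratio twice, solving the stationarity equation, and substituting the solution into the second derivative. The calculation occupies a separate appendix. We know of no other proof, and the recent account by Seldin (2025, Section 4.8.5) refers back to the original paper.
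- Validity is deduced from the PAC-Bayes-kl inequality (Seeger, 2002) and a refined Pinsker inequality; see also Alquier (2024). This route needs Maurer's (2004) exponential moment estimate, which rests on a reduction to Bernoulli variables and Stirling's formula. The sharper bounds of Rodríguez-Gálvez et al. (2024) also start from PAC-Bayes-kl, while Jang et al. (2023) reach it through a regret bound for betting.

We remove both calculations. For quasiconvexity we keep the plan of Thiemann et al., which is to show that every stationary point is a local minimum. The simplification is to clear the denominator, a familiar move in fractional programming (Dinkelbach, 1967), and to express everything through the value of the bound. Three identities, displayed in (10), then replace the appendix. We also complete the convergence argument: the original observes that the bound decreases along the iterations, which does not by itself identify the limit.

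For validity we average an elementary exponential inequality over $\lambda\in[0,1]$. This is the method of mixtures (Robbins, 1970), used in PAC-Bayesian analysis by Kuzborskij and Szepesvári (2019). The closest argument is due to Koolen and van Erven (2015), who average an exponentiated quadratic over experts and learning rates and retain the mass near the best rate. We observe that their device yields the PAC-Bayes-λ inequality with its original constants.

Section 2 fixes notation. We prove the inequality in Section 3 and the main theorem in Section 4. Section 5 treats exponentially small $\delta$, where the printed theorem needs a correction.

## 2. A Brief Review of the Setting

### Notations

The sample $S$ consists of $n\ge1$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, and the loss $\ell$ takes values in $[0,1]$. For $h$ in a hypothesis class $\mathcal H$, put
$$
L(h)=\mathbb E[\ell(h(X),Y)],\qquad \hat L(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).
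$$
The prior $\pi$ is a distribution on $\mathcal H$ that does not depend on $S$. We write $\mathbb E_\rho$ for expectation over $h\sim\rho$ and $\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho[\ln(d\rho/d\pi)]$. All functions are assumed measurable. We consider only $\rho$ with finite divergence, since otherwise the bound is infinite.

For $\delta\in(0,1)$ we abbreviate
$$
\varepsilon=\frac1n\ln\frac{2\sqrt n}{\delta}>0,\qquad q(\lambda)=\lambda-\frac{\lambda^2}{2}.
$$
The *PAC-Bayes-λ bound* is
$$
\mathcal F(\rho,\lambda)=\frac{\lambda\,\mathbb E_\rho[\hat L]+\mathrm{KL}(\rho\|\pi)/n+\varepsilon}{q(\lambda)},\qquad \lambda\in(0,2).
$$

### Change of Measure

For a bounded function $g$ on $\mathcal H$,
$$
\mathbb E_\rho[g]\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[e^{g}],\tag{1}
$$
with equality for the distribution $\pi_g\propto e^g\pi$ (Donsker and Varadhan, 1975). Indeed, the right side minus the left side equals $\mathrm{KL}(\rho\|\pi_g)$, which is nonnegative by Jensen's inequality.

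## 3. The PAC-Bayes-λ Inequality and the Update Rules

**Theorem 1** (Thiemann et al., 2017, Theorem 3). *With probability greater than $1-\delta$, the sample is such that $\mathbb E_\rho[L]\le\mathcal F(\rho,\lambda)$ for every $\rho$ and every $\lambda\in(0,2)$.*

**Proof.** For $x\in[0,1]$ and $\lambda\ge0$,
$$
e^{-\lambda x}\le 1-\lambda x+\lambda^2x^2/2\le 1-q(\lambda)x .
$$
By independence, $\mathbb E_S[e^{-n\lambda\hat L(h)}]\le e^{-nq(\lambda)L(h)}$ for each $h$. Hence
$$
W=\int_0^1\mathbb E_\pi\Big[e^{\,n(q(\lambda)L-\lambda\hat L)}\Big]\,d\lambda
$$
has mean at most $1$. Thus $W\le1/\delta$ with probability greater than $1-\delta$, because $\Pr(W>1/\delta)\ge\delta$ would force $\mathbb E_S[W]>1$.

Fix such a sample and any $\rho$. Put $a=\mathbb E_\rho[L]$, $b=\mathbb E_\rho[\hat L]$, and $\varphi(\lambda)=n(q(\lambda)a-\lambda b)$. The claim is that $\varphi(\lambda)\le\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)$ on $(0,2)$.

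If $a\le b$, then $\varphi\le0$ there. Otherwise $\varphi$ is a parabola with its maximum at $\mu=1-b/a\in(0,1]$:
$$
\varphi(\lambda)=\varphi(\mu)-na(\lambda-\mu)^2/2 .
$$
Take a subinterval of $[0,1]$ of length $1/\sqrt n$ that contains $\mu$. On it $\varphi\ge\varphi(\mu)-1/2$, so (1) gives
$$
\frac{e^{\varphi(\mu)}}{\sqrt{en}}\le\int_0^1e^{\varphi(\lambda)}d\lambda\le e^{\mathrm{KL}(\rho\|\pi)}\,W\le\frac{e^{\mathrm{KL}(\rho\|\pi)}}{\delta}.
$$
Take logarithms and use $\sqrt e<2$. ∎

We next recall the two updates. By (1), for fixed $\lambda$ the bound is minimized by
$$
\rho_\lambda\propto e^{-n\lambda\hat L}\,\pi.\tag{2}
$$
For fixed $\rho$, write $b=\mathbb E_\rho[\hat L]$ and $d=\mathrm{KL}(\rho\|\pi)/n+\varepsilon$. Then
$$
q(\lambda)^2\,\frac{\partial}{\partial\lambda}\frac{\lambda b+d}{q(\lambda)}=\frac{\lambda^2b}{2}-(1-\lambda)d.\tag{3}
$$
The right side is strictly increasing for $\lambda>0$, so the bound is minimized at its positive root
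$$
\lambda=\frac{2}{1+\sqrt{1+2b/d}}.\tag{4}
$$
*Alternating minimization* applies (2) and (4) in turn.

## 4. Strong Quasiconvexity of the Bound

Fix the sample and let $F(\lambda)=\mathcal F(\rho_\lambda,\lambda)=\min_\rho\mathcal F(\rho,\lambda)>0$. Define the following functions of $\lambda$:
$$
M=\mathbb E_{\rho_\lambda}[\hat L],\qquad V=\mathrm{Var}_{\rho_\lambda}[\hat L],\qquad D=\mathrm{KL}(\rho_\lambda\|\pi)/n+\varepsilon .
$$
We call $F$ *strongly quasiconvex* on an interval if $F(z)<\max\{F(x),F(y)\}$ for all $x<z<y$ in that interval.

**Theorem 2.** *The function $F$ is continuous. Suppose that each $\lambda\in[\min\{\sqrt\varepsilon,\tfrac12\},\,1]$ satisfies*
$$
2\,\mathrm{KL}(\rho_\lambda\|\pi)+\ln\frac{4n}{\delta^2}>\lambda^2n^2V\tag{5}
$$
*or*
$$
M>(1-\lambda)\,nV,\tag{6}
$$
*where the choice may depend on $\lambda$. Then $F$ is strongly quasiconvex on $(0,2)$, and in particular on $(0,1]$. From any starting point, alternating minimization converges to the global minimum of $\mathcal F$.*

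For $\varepsilon\le1/4$ this is Theorem 4 of Thiemann et al. (2017), whose hypothesis is stated on $[\sqrt\varepsilon,1]$. Larger $\varepsilon$ is discussed in Section 5.

**Proof.** Let $Z(\lambda)=\mathbb E_\pi[e^{-n\lambda\hat L}]$. The equality case of (1) gives
$$
qF=\lambda M+D=\varepsilon-\frac1n\ln Z.\tag{7}
$$
Since $\hat L$ is bounded, we may differentiate under the expectation. So $F$ is smooth, and
$$
Z'/Z=-nM,\qquad Z''/Z=n^2(V+M^2).\tag{8}
$$
Therefore
$$
(qF)'=M,\qquad (qF)''=M'=-nV.\tag{9}
$$

*Stationary points.* Suppose $F'(\lambda)=0$. As $q'=1-\lambda$ and $q''=-1$, equations (9) and (7) give
$$
\boxed{\;M=(1-\lambda)F,\qquad D=\frac{\lambda^2}{2}F,\qquad qF''=F-nV.\;}\tag{10}
$$
Since $M\ge0$, we have $\lambda\le1$. If $\lambda\le1/2$, then $M\le1$ gives $F\le2$, and so $\varepsilon\le D\le\lambda^2$. Thus $\lambda$ lies in the interval covered by the hypothesis.

The left side of (5) is $2nD$. By (10), conditions (5) and (6) therefore read
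$$
n\lambda^2(F-nV)>0\qquad\text{and}\qquad(1-\lambda)(F-nV)>0,
$$
respectively. Either one gives $F>nV$, that is, $F''(\lambda)>0$.

*Quasiconvexity.* Suppose $F(z)\ge\max\{F(x),F(y)\}$ for some $x<z<y$. Then $F$ attains its maximum over $[x,y]$ at an interior point, where $F'=0$ and $F''\le0$. We have just excluded this, so $F$ is strongly quasiconvex.

It follows that any stationary point $\lambda$ is the unique global minimizer. Indeed, $\lambda$ is a local minimum, whereas $F(y)\le F(\lambda)$ with $y\ne\lambda$ would force $F<F(\lambda)$ everywhere between the two points.

*Convergence.* One round of updates sends $\lambda$ to
$$
T(\lambda)=\frac{2}{1+\sqrt{1+2M/D}} .
$$
By (7) and (9), $M'\le0$ and $D'=-\lambda M'\ge0$. Hence the continuous map $T$ is nondecreasing. Its values lie in a compact subinterval of $(0,1]$, because $0\le M/D\le1/\varepsilon$. The iterates $\lambda_{k+1}=T(\lambda_k)$ are therefore monotone and converge to a fixed point $\lambda^*\in(0,1]$.

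The function $\mathcal F(\rho_{\lambda^*},\cdot)$ lies above $F$, touches it at $\lambda^*$, and has zero derivative at its minimizer $T(\lambda^*)=\lambda^*$. So $F'(\lambda^*)=0$, and $\lambda^*$ is the global minimizer of $F$. By continuity, $\rho_{\lambda_k}\to\rho_{\lambda^*}$ in total variation, and the values of the bound converge to $F(\lambda^*)=\min_{\rho,\lambda}\mathcal F(\rho,\lambda)$. ∎

## 5. The Range of the Confidence Parameter

Thiemann et al. locate the stationary points by a chain of inequalities whose last step needs $\sqrt\varepsilon\le1/2$. They assert it for $n\ge7$, but it also depends on $\delta$: it is equivalent to $\delta\ge2\sqrt n\,e^{-n/4}$. The restriction is mild. For $\delta=0.05$, for example, it holds for all $n\ge21$.

We now show that the printed statement survives beyond this range whenever the bound is nonvacuous, but not in general. In particular, the endpoint in Theorem 2 is a necessary correction and not a loss in our proof.

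**Theorem 3.** *Assume only that each $\lambda\in[\sqrt\varepsilon,1]$ satisfies (5) or (6).*

1. *If $\varepsilon\le1/4$ or $\inf F\le3/2$, then all conclusions of Theorem 2 hold.*
2. *For every $\varepsilon>1/4$ and all sufficiently large $n$, there is an instance with two hypotheses that satisfies the assumption and for which $F$ is not strongly quasiconvex on $(0,1]$.*

**Proof.** *Part 1.* The case $\varepsilon\le1/4$ is Theorem 2, so let $\inf F\le3/2$. The proof of Theorem 2 uses (5) and (6) only at stationary points. It thus suffices to rule out a stationary point $\lambda<\sqrt\varepsilon$. By (10), any such point has $F(\lambda)=2D/\lambda^2>2$, and hence $1/2<\lambda\le1$.

Since $F\ge\varepsilon/q$ tends to infinity at both ends of $(0,2)$, it has a global minimizer $\mu$. This point is stationary and has $F(\mu)\le3/2$, so $\mu\ge\sqrt\varepsilon>\lambda$ by the previous paragraph. But $qF$ is nondecreasing by (9), which gives the contradiction
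$$
\frac38\cdot2<q(\lambda)F(\lambda)\le q(\mu)F(\mu)\le\frac12\cdot\frac32 .
$$

*Part 2.* Fix $\varepsilon>1/4$ and take $\delta=2\sqrt n\,e^{-n\varepsilon}$, which is below $1$ for large $n$. The inequality
$$
t^2/2>(1-t)\varepsilon\tag{11}
$$
holds at $t=\min\{1,\sqrt\varepsilon\}$. Fix a slightly smaller $t>0$ for which it still holds.

Let $h_0$ and $h_1$ have empirical losses $0$ and $1$, as the two constant classifiers do when all labels agree. Give them prior masses $e^{-nt}$ and $1-e^{-nt}$. For $\lambda\ge\sqrt\varepsilon$,
$$
V\le\rho_\lambda(h_1)\le e^{-n(\sqrt\varepsilon-t)} .
$$
The left side of (5) is at least $2n\varepsilon$, so for large $n$ condition (5) holds throughout $[\sqrt\varepsilon,1]$. (This interval is empty if $\varepsilon>1$.)

By (7), as $n\to\infty$ the function $F$ converges pointwise to
$$
G(\lambda)=\frac{\varepsilon+\min\{\lambda,t\}}{q(\lambda)} .
$$
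The left derivative of $G$ at $t$ is positive, by (11) and by (3) with $b=1$ and $d=\varepsilon$. The right derivative is negative, because $q'(t)>0$. So there are $0<x<t<y<1$ with $G(t)>\max\{G(x),G(y)\}$. The same strict inequality holds for $F$ once $n$ is large. ∎

## 6. Conclusion

We have derived the quasiconvexity theorem from the three identities in (10). They also explain its two conditions: at a stationary point, each is a nonnegative multiple of $F-nV$ required to be positive. Monotonicity of the update map gives convergence of the iterates, and one integral over $\lambda$ gives the PAC-Bayes-λ inequality. The printed quasiconvexity theorem can fail only when $\delta$ is exponentially small and the bound is vacuous, and Theorem 2 supplies a correct statement for that case as well.
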